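\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[4]
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short stability proof for event-triggered single-master multi-slave teleoperation with Try-Once-Discard scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Li, Liu, Dong and Johansson recently gave linear matrix inequalities (LMIs) under which an adaptive event-triggered controller synchronizes one master with several slaves that share a network through the Try-Once-Discard (TOD) protocol. Their result assumes bounded transmission intervals, bounded delays whose rates stay below a constant less than one, and external forces that are bounded and square integrable. This paper gives a short, self-contained proof under the same LMIs, with the lower bound on the feedback gain halved. The adaptive loops are estimated first, without reference to the network. What remains is a linear mass-spring-damper system, whose energy is controlled by a pigeonhole bound on the scheduling error. No Lyapunov-Krasovskii functional, jump analysis or third derivative is needed. The argument yields boundedness of the errors, velocities, parameter estimates and torques, synchronization, Lyapunov stability in free motion, and the absence of Zeno behavior. It also covers event-triggered communication, provided that the slaves' transmission intervals remain bounded.
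\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a single-master multi-slave (SMMS) teleoperation system, one operator guides a team of remote manipulators. If the team reports back through one channel, a scheduling protocol has to decide which member may transmit. The master then acts on data that are sampled, delayed and, for all slaves but one, out of date.

The Try-Once-Discard (TOD) protocol, introduced in~\cite{WYB}, serves the node with the largest error. Input-output properties of such protocols were studied in~\cite{NT}. For delays longer than the sampling interval, a method based on reset systems and discontinuous Lyapunov-Krasovskii functionals was developed in~\cite{LFH}, and it was applied to SMMS teleoperation in~\cite{Li20}.

Event-triggered mechanisms and unknown dynamics were added by Li, Li, Liu, Dong and Johansson~\cite{Li25}, who attach a virtual system to each manipulator as in~\cite{Wei}. Their main result, \cite[Theorem~1]{Li25}, gives linear matrix inequalities (LMIs) for synchronization under event-triggered control. Its proof places the manipulators, the virtual systems, the delays and the scheduler in one functional, which depends on the active slave and jumps at every transmission. The analysis of the jumps is referred to~\cite{Li20}. Position convergence is then obtained from third derivatives and a generalized Barbalat lemma. We know of no other proof of this theorem.

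In this paper we prove it by treating those ingredients one at a time. The tools are classical: the adaptive control estimate of~\cite{SL}, a cascade viewpoint like that of~\cite{Wang}, the integral bound for delay terms of~\cite{Nuno}, and the repeated-node argument of~\cite{WYB}. The contributions are the following.
\begin{itemize}
\item We observe that the synchronization variable of each manipulator is square integrable whatever the network does. This removes the nonlinear dynamics and the control trigger from the network analysis. It also relaxes the gain condition $\kappa_z>\gamma_z$ of~\cite{Li25} to $\kappa_z>\gamma_z/2$.
\item We bound the scheduling error by finitely many past increments, and show that the LMIs of~\cite{Li25} supply enough damping for this bound. A continuous quadratic energy, which does not involve the active slave, then suffices.
\item Under Assumptions~\ref{a:Y}--\ref{a:T} below and for forces in $\mathcal L_2\cap\mathcal L_\infty$, we obtain all three claims of \cite[Theorem~1]{Li25}. One further estimate gives the same claims for event-triggered communication under the LMIs of \cite[Theorem~2]{Li25}.
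\end{itemize}

\textit{Notations.} The Euclidean norm is $|\cdot|$, and $|w|_R^2=w^TRw$ for $R>0$. We write $\|w\|_t^2=\int_0^t|w|^2$. A signal without its subscript is the stack of all its components. The letters $a,A$ denote positive constants that may change from line to line but do not depend on time, initial data or forces. All given signals are Borel measurable. We use Barbalat's lemma in its ordinary form: a bounded Lipschitz function in $\mathcal L_2$ tends to zero.

\section{Preliminaries and problem formulation}

\subsection{Dynamic models}

Let $N\ge2$, $K=N-1$ and $\mathcal M=\{m,s1,\dots,sN\}$. Manipulator $z\in\mathcal M$ obeys
\begin{equation}\label{robot}
M_z(q_z)\ddot q_z+C_z(q_z,\dot q_z)\dot q_z+G_z(q_z)=f_z+\tau_z,
\end{equation}
with position $q_z\in\mathbb R^n$, external force $f_z$ and control $\tau_z$. Four of the usual structural properties are used.
\begin{enumerate}
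\item[P1] $M_z$ is symmetric and $aI\le M_z\le AI$.
\item[P2] $\dot M_z-2C_z$ is skew-symmetric.
\item[P3] $|C_z(q_z,x)y|\le A|x||y|$.
\item[P4] $M_zx+C_zy-G_z=Y_z(q_z,\dot q_z,x,y)\theta_z$ for an unknown constant vector $\theta_z$.
\end{enumerate}

\begin{assumption}\label{a:Y}
$M_z,C_z,G_z$ are locally Lipschitz. For every bounded $B\subset\mathbb R^{3n}$, the regressor $Y_z$ is bounded and Lipschitz on $\mathbb R^n\times B$.
\end{assumption}
This is implied by \cite[Assumption~1]{Li25}, where the regressor is bounded and globally Lipschitz.

\subsection{Data transmission under communication constraints}

The slaves' channel is used at instants $0=s_0<s_1<\cdots$. Slave $i$ has a signal $x_{si}$ to send, and $\hat x_{si}$ is its last transmitted value. At $s_k$ one slave $i_k^*$ is served:
\[
\hat x_{si}(s_k)=\begin{cases}x_{si}(s_k),&i=i_k^*,\\ \hat x_{si}(s_{k-1}),&i\ne i_k^*.\end{cases}
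\]
The initial values $\hat x_{si}(s_{-1})$ are arbitrary. For $t\in[s_k,s_{k+1})$ put $\hat x_{si}(t)=\hat x_{si}(s_k)$ and
\[
\eta_i(t)=\hat x_{si}(s_{k-1})-x_{si}(s_k).
\]

\begin{Definition}
The TOD protocol with weights $Q_i>0$ takes for $i_k^*$ any index maximizing $|\eta_i(s_k)|_{Q_i}$.
\end{Definition}

\begin{assumption}\label{a:h}
There is $h>0$ with $s_{k+1}-s_k\le h$ for all $k\ge0$.
\end{assumption}

\begin{assumption}\label{a:T}
The forward and backward delays $T_m,T_s$ are locally absolutely continuous, with $0\le T_j\le d_j$ and $\dot T_j\le p_j<1$ for positive constants $d_j,p_j$, $j=m,s$.
\end{assumption}
We set $h_M^j=h+d_j$.

\subsection{Problem formulation}

The formation is given by constant offsets $o_i$ with $\sum_io_i=0$; these are called $\gamma_i$ in~\cite{Li25}. The objective is $q_m-q_{si}+o_i\to0$ for every $i$, with vanishing velocities. We consider the two designs of~\cite{Li25}. In the first, sampling is driven by time and the torques by events. In the second, the torques are continuous and the transmissions are driven by events.

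\section{Main results}

\subsection{Event-triggered control}

Both sides sample at prescribed instants $s_k\to\infty$, and $\bar x_m(t)=x_m(s_k)$ on $[s_k,s_{k+1})$. With $e_z=q_z-x_z$, the virtual systems are
\begin{equation}\label{virtual}
\begin{aligned}
\ddot x_m={}&-\alpha_m\dot x_m+\kappa_me_m\\
&-\beta_m\Big(x_m-\frac1N\sum_i\hat x_{si}(t-T_s)\Big),\\
\ddot x_{si}={}&-\alpha_{si}\dot x_{si}+\kappa_{si}e_{si}\\
&-\beta_{si}\big(x_{si}-o_i-\bar x_m(t-T_m)\big).
\end{aligned}
\end{equation}
Let $r_z=\dot q_z+\lambda_ze_z$, $Y_z=Y_z(q_z,\dot q_z,\lambda_z\dot e_z,\lambda_ze_z)$ and $u_z=\kappa_zr_z+Y_z\hat\theta_z$. The controller is
\begin{equation}\label{control}
\tau_z=-u_z(t_k^z)\ \text{ on }[t_k^z,t_{k+1}^z),\qquad
\dot{\hat\theta}_z=\Gamma_zY_z^Tr_z.
\end{equation}
Here $t_0^z=0$, and $t_{k+1}^z$ is the first $t>t_k^z$ at which
\begin{multline}\label{trigger}
|Y_z\hat\theta_z-(Y_z\hat\theta_z)(t_k^z)|+\kappa_z|r_z-r_z(t_k^z)|\\
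\ge\tfrac12\gamma_z|r_z|+\epsilon_ze^{-\nu_zt}.
\end{multline}
All scalar design parameters are positive, and $\Gamma_z>0$.

The received signals have the form
\begin{equation}\label{received}
\begin{aligned}
\bar x_m(t-T_m)&=x_m(t-D_m),\\
\hat x_{si}(t-T_s)&=x_{si}(t-D_s)+\xi_i,\quad \xi_i=\chi_i\,\eta_i(t-T_s),
\end{aligned}
\end{equation}
with $0\le D_j(t)\le h_M^j$ and $\chi_i(t)\in\{0,1\}$. Indeed, if $t-T_j\in[s_l,s_{l+1})$, then $D_j=t-s_l$, and for $j=s$ we have $\chi_i=0$ exactly when $i=i_l^*$. The model displayed in \cite[(23)]{Li25} uses instead the interval $[s_k,s_{k+1})$ containing $t$, with $D_j=t-s_k+T_j$ and $\chi_i=0$ when $i=i_k^*$. We allow \emph{arbitrary} $D_j$ and $\chi_i$ in the stated ranges, so both versions are covered. For $t<0$, the signals $x_z$ and $\eta_i$ are arbitrary bounded histories, with $\bar x_m=x_m$ and $\hat x_{si}=x_{si}+\eta_i$.

Let $v_z=\dot x_z$ for $t\ge0$ and $v_z=0$ for $t<0$. Define
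\begin{gather*}
y_i=x_m-x_{si}+o_i,\quad \tilde\theta_z=\theta_z-\hat\theta_z,\quad \sigma_z=u_z+\tau_z,\\
L_m=\int_{t-D_m}^tv_m,\qquad L_{si}=\int_{t-D_s}^tv_{si}.
\end{gather*}
The error state is $X=\operatorname{col}\{r,\tilde\theta,e,v,y\}$, and the size of the initial data is
\[
\Delta=|X(0)|+\sup_{t\le0}\big(|x(t)-x(0)|+|\eta(t)|\big).
\]
Substitution into (\ref{robot}) and (\ref{virtual}) gives
\begin{gather}
M_z\dot r_z+C_zr_z+\kappa_zr_z=Y_z\tilde\theta_z+\sigma_z+f_z,\label{local}\\
\left\{\begin{aligned}
\dot e_z={}&-\lambda_ze_z-v_z+r_z,\qquad \dot y_i=v_m-v_{si},\\
\dot v_m={}&-\alpha_mv_m+\kappa_me_m\\
&-\frac{\beta_m}N\sum_i(y_i+L_{si}-\xi_i)+g_m,\\
\dot v_{si}={}&-\alpha_{si}v_{si}+\kappa_{si}e_{si}+\beta_{si}(y_i-L_m)+g_{si}.
\end{aligned}\right.\label{linear}
\end{gather}
The start-up term $g$ collects the differences $x_z(t-D_j)-x_z(0)$ that occur while $t<D_j$. Thus $|g|\le A\Delta$, and $g=0$ for $t>\max_jh_M^j$.

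We say that \emph{all signals are bounded} if $X$, $\eta$, $\hat\theta$, $\tau$, $\dot q$, $\ddot q$ and $\ddot x$ are bounded. We call the system \emph{asymptotically stable} if $\sup_{t\ge0}(|X|+|\eta|)\to0$ as $\Delta\to0$, and $r,e,v,y,\eta\to0$ along every solution. As in the proof in~\cite{Li25}, these terms do not refer to boundedness of absolute positions or to convergence of $\tilde\theta$; see Section~\ref{s:disc}.

We first bound the error $\zeta_i(k)=\hat x_{si}(s_k)-x_{si}(s_k)$ left after a transmission. Put
\[
b_k=\max_i|x_{si}(s_{k+1})-x_{si}(s_k)|_{Q_i},\quad k\ge0,
\]
with $b_{-1}=\max_i|\eta_i(0)|_{Q_i}$ and $b_k=0$ for $k<-1$. The next lemma is the argument of~\cite{WYB}, with the individual increments retained.

\begin{Lemma}\label{l:pigeon}
Under the TOD protocol, for all $i$ and $k\ge0$,
\[
|\zeta_i(k)|_{Q_i}\le b_{k-K}+\dots+b_{k-1}.
\]
\end{Lemma}
\begin{proof}
The error $|\hat x_{si}-x_{si}|_{Q_i}$ grows by at most $b_l$ from $s_l$ to $s_{l+1}$, and it is reset to zero when slave $i$ is served. This proves the claim if $k<K$, or if $i$ is served at one of the $N$ instants $s_{k-K},\dots,s_k$. Otherwise some slave $j$ is served at two of them, say $s_l<s_{l'}$. The TOD rule gives
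\[
|\eta_i(s_{l'})|_{Q_i}\le|\eta_j(s_{l'})|_{Q_j}\le b_l+\dots+b_{l'-1},
\]
and at most $b_{l'}+\dots+b_{k-1}$ is added afterwards.
\end{proof}
In particular,
\begin{equation}\label{etabound}
|\eta_i(s_k)|_{Q_i}\le b_{k-N}+\dots+b_{k-1}.
\end{equation}
Hence $|\eta(t)|\le A(\Delta+\sup_{[0,t]}|v|)$, and $\eta\to0$ whenever $v\to0$. Squaring and summing Lemma~\ref{l:pigeon} gives a gain bound.

\begin{Lemma}\label{l:gain}
Suppose that $U_i,P_i>0$ satisfy
\begin{equation}\label{Omega}
\Omega_i=\begin{bmatrix}U_i-Q_i/K&Q_i\\ Q_i&Q_i-P_i\end{bmatrix}<0,\quad i=1,\dots,N.
\end{equation}
Then for $t\ge0$ and any points $s_k'\in[s_k,\min\{s_{k+1},t\}]$,
\begin{multline*}
\sum_{k:\,0\le s_k\le t}\ \sum_i|\hat x_{si}(s_k)-x_{si}(s_k')|_{U_i}^2\\
\le Kh\sum_i\int_0^t|v_{si}|_{P_i}^2+A\Delta^2.
\end{multline*}
\end{Lemma}
\begin{proof}
Testing $\Omega_i$ on $\operatorname{col}\{w,0\}$ and $\operatorname{col}\{\rho w,w\}$ gives $U_i<Q_i/K$ and $P_i>\rho^2U_i+(1+2\rho-\rho^2/K)Q_i$. Therefore
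\begin{equation}\label{weights}
\frac{K^2}{\vartheta}Q_i+\frac1{1-\vartheta}U_i\le KP_i
\end{equation}
for some $\vartheta\in(0,1)$. For $N\ge3$ take $\rho=K$ and $\vartheta=K/N$, and use $N\le K^3$. For $N=2$ take the positive root of $\rho^2=\rho+1$ and $\vartheta=1/\rho$.

At most $K$ of the $\zeta_i(k)$ are nonzero, so Lemma~\ref{l:pigeon} and the Cauchy-Schwarz inequality give
\[
\sum_i|\zeta_i(k)|_{U_i}^2\le\max_i|\zeta_i(k)|_{Q_i}^2\le K\sum_{l=k-K}^{k-1}b_l^2.
\]
Since $\hat x_{si}(s_k)-x_{si}(s_k')=\zeta_i(k)-\int_{s_k}^{s_k'}v_{si}$, convexity bounds the $k$th term of the required sum by
\[
\frac K\vartheta\sum_{l=k-K}^{k-1}b_l^2+\frac h{1-\vartheta}\sum_i\int_{s_k}^{s_k'}|v_{si}|_{U_i}^2.
\]
Sum over $k$. Each $b_l$ occurs at most $K$ times, $b_{-1}\le A\Delta$, and $b_l^2\le h\sum_i\int_{s_l}^{s_{l+1}}|v_{si}|_{Q_i}^2$ for $l\ge0$. Now apply (\ref{weights}).
\end{proof}

The following is \cite[Theorem~1]{Li25}, with $\gamma_z/2$ in place of $\gamma_z$ in the gain condition.

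\begin{Theorem}\label{t:control}
Consider (\ref{robot})--(\ref{received}) under the TOD protocol and Assumptions~\ref{a:Y}--\ref{a:T}, with $\kappa_z>\gamma_z/2$ for all $z$. Suppose that the weights $Q_i$ and matrices $R_m,R_{si},P_i,U_i,Z_i>0$ satisfy (\ref{Omega}) and, for $i=1,\dots,N$,
\begin{equation}\label{Xi}
\Xi_i=\begin{bmatrix}
\Xi_i^{11}&0&0&\Xi_i^{14}&0&\Xi_i^{16}\\
{*}&\Xi_i^{22}&\Xi_i^{23}&0&0&0\\
{*}&{*}&\Xi_i^{33}&0&0&0\\
{*}&{*}&{*}&\Xi_i^{44}&0&0\\
{*}&{*}&{*}&{*}&\Xi_i^{55}&0\\
{*}&{*}&{*}&{*}&{*}&\Xi_i^{66}
\end{bmatrix}<0,
\end{equation}
where $*$ marks symmetric entries and
\begin{align*}
\Xi_i^{11}&=-\alpha_mI+h_M^mR_m,\qquad \Xi_i^{14}=-\tfrac12\beta_mh_M^sI,\\
\Xi_i^{22}&=-\frac{\beta_m\alpha_{si}}{\beta_{si}}I+h_M^sR_{si}+hP_i,\\
\Xi_i^{23}&=-\tfrac12\beta_mh_M^mI,\qquad
\Xi_i^{16}=\operatorname{row}_{j\ne i}\{\tfrac12\beta_mhI\},\\
\Xi_i^{33}&=-h_M^mR_m,\qquad \Xi_i^{44}=-h_M^sR_{si},\\
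\Xi_i^{55}&=-\operatorname{diag}_{j\ne i}\{hU_j-Z_j\},\\
\Xi_i^{66}&=-\operatorname{diag}_{j\ne i}\{(1-p_s)Z_j\}.
\end{align*}
Then the following hold.
\begin{enumerate}
\item[(1)] If $f=0$, the system is asymptotically stable, and the conclusions of Claim (2) apply.
\item[(2)] If $f\in\mathcal L_2\cap\mathcal L_\infty$, all signals are bounded, and $x_m-x_{si}+o_i$, $q_m-q_{si}+o_i$, $\dot x_z$, $\dot q_z$ and $e_z$ tend to zero.
\item[(3)] In both cases, solutions exist for all $t\ge0$ and have no Zeno behavior.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $[0,t^*)$ be the maximal interval on which the solution exists with finitely many events in each compact subinterval. We work on this interval until Step~3 shows that $t^*=\infty$.

\emph{Step 1: the adaptive loops.}
Put $\phi_z=\kappa_z-\gamma_z/2>0$ and
\[
\omega_z=|f_z|+\min\{|\sigma_z|,\epsilon_ze^{-\nu_zt}\}.
\]
Then $\omega$ is square integrable, and the rule (\ref{trigger}) ensures that $|\sigma_z+f_z|\le\frac12\gamma_z|r_z|+\omega_z$. By (\ref{control}), (\ref{local}) and P2, the function $\mathcal V_z=\frac12r_z^TM_zr_z+\frac12\tilde\theta_z^T\Gamma_z^{-1}\tilde\theta_z$ satisfies
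\[
\dot{\mathcal V}_z=-\kappa_z|r_z|^2+r_z^T(\sigma_z+f_z)
\le-\frac{\phi_z}2|r_z|^2+\frac{\omega_z^2}{2\phi_z}.
\]
Thus, regardless of the network,
\begin{equation}\label{step1}
|r(t)|^2+|\tilde\theta(t)|^2+\|r\|_t^2\le A(\Delta^2+\|\omega\|_t^2).
\end{equation}

\emph{Step 2: the energy of (\ref{linear}).}
Let $\mu_m=N$, $\mu_{si}=\beta_m/\beta_{si}$ and
\[
E=\frac12\sum_z\mu_z\big(|v_z|^2+\kappa_z|e_z|^2\big)+\frac{\beta_m}2\sum_i|y_i|^2.
\]
On differentiating, the terms $v_z^Te_z$ and $v_z^Ty_i$ cancel, leaving
\begin{align*}
\dot E={}&W+\sum_z\mu_z\big(\kappa_ze_z^T(r_z-\lambda_ze_z)+v_z^Tg_z\big),\\
W={}&-\sum_z\mu_z\alpha_z|v_z|^2-\beta_m\sum_i\big(v_m^T(L_{si}-\xi_i)+v_{si}^TL_m\big).
\end{align*}
Evaluate the quadratic form $\Xi_i$ at
\[
\operatorname{col}\Big\{v_m,\ v_{si},\ \frac{L_m}{h_M^m},\ \frac{L_{si}}{h_M^s},\ 0,\ \operatorname{col}_{j\ne i}\frac{\xi_j}{Kh}\Big\}
\]
and sum over $i$. Each $\xi_j$ occurs $K$ times, so (\ref{Xi}) gives $W+S\le-a|v|^2$, where
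\begin{align*}
S={}&N\Big(h_M^m|v_m|_{R_m}^2-\frac{|L_m|_{R_m}^2}{h_M^m}\Big)\\
&+\sum_i\Big(h_M^s|v_{si}|_{R_{si}}^2-\frac{|L_{si}|_{R_{si}}^2}{h_M^s}\Big)\\
&+\sum_i\Big(h|v_{si}|_{P_i}^2-\frac{1-p_s}{Kh^2}|\xi_i|_{Z_i}^2\Big).
\end{align*}

We claim that $\int_0^tS\ge-A\Delta^2$. Let $H$ be the relevant bound $h_M^j$. By Cauchy-Schwarz, $|L_z(t)|_{R_z}^2\le H\int_{t-H}^t|v_z|_{R_z}^2$, and by Fubini, $\int_0^t|L_z|_{R_z}^2\le H^2\int_0^t|v_z|_{R_z}^2$. So the first two lines of $S$ have nonnegative integrals. For the third line, the fifth diagonal blocks in (\ref{Xi}) give $Z_i<hU_i$. By Assumption~\ref{a:T}, the delayed time $t-T_s$ stays in each $[s_k,s_{k+1})$ for at most $h/(1-p_s)$, and is negative for at most $d_s$. Hence
\begin{align*}
\frac{1-p_s}{Kh^2}\sum_i\int_0^t|\xi_i|_{Z_i}^2
&\le A\Delta^2+\frac1K\sum_{0<s_k\le t}\sum_i|\eta_i(s_k)|_{U_i}^2\\
&\le A\Delta^2+h\sum_i\int_0^t|v_{si}|_{P_i}^2,
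\end{align*}
by Lemma~\ref{l:gain} with $s_k'=\min\{s_{k+1},t\}$. This proves the claim.

Young's inequality now gives
\[
\dot E+S\le-a(|v|^2+|e|^2)+A(|r|^2+|g|^2).
\]
Integrating and using (\ref{step1}), we obtain
\begin{equation}\label{main}
|X(t)|^2+\|r\|_t^2+\|e\|_t^2+\|v\|_t^2\le A(\Delta^2+\|\omega\|_t^2).
\end{equation}

\emph{Step 3: boundedness and Zeno behavior.}
By (\ref{main}), $X$ is bounded. So are $\dot q_z=r_z-\lambda_ze_z$ and $\dot e_z=\dot q_z-v_z$, hence $Y_z$, $\tau_z$, $\sigma_z$ and $L_z$, and also $\eta$ by (\ref{etabound}). Then (\ref{control}), (\ref{local}), (\ref{linear}), P1 and P3 bound $\dot X$, and with it $\ddot q$ and $\ddot x$. Consequently $r_z$ and $Y_z\hat\theta_z$ are Lipschitz in time, and (\ref{trigger}) gives
\[
\Lambda\,(t_{k+1}^z-t_k^z)\ge\epsilon_ze^{-\nu_zt_{k+1}^z}
\]
for a finite $\Lambda$ depending on the solution. If $t^*$ were finite, only finitely many events would precede it, the state would have a limit at $t^*$, and the solution could be continued. Thus $t^*=\infty$, which is Claim~(3).

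\emph{Step 4: convergence.}
By (\ref{main}) and Barbalat's lemma, $r,e,v\to0$. Hence $\dot q$, $\dot y$, $L_m$ and $\eta$ tend to zero. Integrating the last equation of (\ref{linear}) over $[t,t+1]$ shows that $\int_t^{t+1}y_i\to0$. Since $\dot y_i\to0$, this gives $y_i\to0$, and so $q_m-q_{si}+o_i=y_i+e_m-e_{si}\to0$. This proves Claim~(2).

\emph{Step 5: stability.}
Let $f=0$ and $\Delta\le1$, so that $|X|\le A$ by (\ref{main}). On this region $u_z$ is a Lipschitz function of $(q_z,X)$, and $|\dot q|\le A|X|$. Therefore
\[
\omega_z(t)\le|u_z(t)-u_z(t_k^z)|\le A(1+t)\sup_{[0,t]}|X|.
\]
Insert this into (\ref{main}) and apply Gronwall's inequality to $\sup_{[0,t]}|X|^2$. For every $\mathcal T>0$ we get $\|\omega\|_{\mathcal T}\le A_{\mathcal T}\Delta$, with a constant depending on $\mathcal T$. After time $\mathcal T$ use $\omega_z\le\epsilon_ze^{-\nu_zt}$. Then (\ref{main}) yields
\[
\sup_{t\ge0}|X|^2\le A(1+A_{\mathcal T}^2)\Delta^2+A\sum_ze^{-2\nu_z\mathcal T}.
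\]
Let $\Delta\to0$ and then $\mathcal T\to\infty$. Together with (\ref{etabound}) and Step~4, this proves Claim~(1).
\end{proof}

\subsection{Event-triggered communication}

Now $\tau_z=-u_z(t)$, with the adaptation law in (\ref{control}), and $\bar x_m$ is the last value sent by the master, starting at time $0$. Let $\delta_m=x_m-\bar x_m$, and let $\delta_{si}=x_{si}-x_{si}(s_k)$ on $[s_k,s_{k+1})$. Manipulator $z$ generates an event as soon as
\begin{equation}\label{trigger2}
|\delta_z|^2\ge\frac{2c_z(1-p_z)}{\beta_z}|v_z|^2+\epsilon_z'e^{-\nu_z't},
\end{equation}
where $c_z,\epsilon_z',\nu_z'>0$ and $p_{si}=p_s$. The master transmits at its own events. The events of the slaves form the sequence $s_k$, at which the TOD protocol is applied. Assumption~\ref{a:h} remains a hypothesis, as in~\cite{Li25}. It may be enforced by adding a transmission whenever time $h$ passes without one.

Let $\Pi_i$ be obtained from $\Xi_i$ by replacing each $h_M^j$ by $d_j$, adding $(\beta_m/2+c_m)I$ to the first diagonal block, and adding $(\beta_m/2+c_{si})I$ to the second. These are the matrices of \cite[Theorem~2]{Li25}.

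\begin{Theorem}\label{t:comm}
Consider (\ref{robot}) and (\ref{virtual}) with the controller and transmissions just described, under Assumptions~\ref{a:Y}--\ref{a:T}. If the weights $Q_i$ and matrices $R_m,R_{si},P_i,U_i,Z_i>0$ satisfy (\ref{Omega}) and $\Pi_i<0$ for all $i$, then Claims (1)--(3) of Theorem~\ref{t:control} hold.
\end{Theorem}
\begin{proof}
Step~1 holds with $\sigma_z=0$, $\phi_z=\kappa_z$ and $\omega_z=|f_z|$. Equations (\ref{linear}) hold with $D_j=T_j$, with $\xi_i=(\hat x_{si}-x_{si})(t-T_s)$, and with the extra term $-\beta_{si}\delta_m(t-T_m)$ in $\dot v_{si}$.

In Step~2 replace $h_M^j$ by $d_j$. The bound $\int_0^tS\ge-A\Delta^2$ follows from Lemma~\ref{l:gain}, with $s_k'$ chosen to maximize the $k$th term. Append to $\omega$ the square integrable component
\[
\omega_0=\min\big\{|\delta_m|,(\epsilon_m'e^{-\nu_m't})^{1/2}\big\}.
\]
The extra term in $\dot E$ is $-\beta_m\sum_iv_{si}^T\delta_m(t-T_m)$. By Young's inequality, a change of variable and (\ref{trigger2}), its integral is at most
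\begin{multline*}
\frac{\beta_m}2\sum_i\|v_{si}\|_t^2+\frac{N\beta_m}{2(1-p_m)}\|\delta_m\|_t^2\\
\le\frac{\beta_m}2\sum_i\|v_{si}\|_t^2+Nc_m\|v_m\|_t^2+A\|\omega_0\|_t^2.
\end{multline*}
The added diagonal terms of $\Pi_i$ absorb the velocity terms, so (\ref{main}) holds again.

In Steps~3 and~4, $\xi$ is bounded by Lemma~\ref{l:pigeon} and Assumption~\ref{a:h}. By (\ref{trigger2}), $\delta_m$ is bounded and tends to zero with $v_m$. Two consecutive events $t'<t''$ of manipulator $z$ satisfy $(t''-t')^2\sup|v_z|^2\ge\epsilon_z'e^{-\nu_z't''}$, which excludes accumulation. Step~5 applies because $\omega_0(t)\le t\sup_{[0,t]}|X|$.
\end{proof}

\begin{remark}
The model displayed for this case in~\cite{Li25} again uses the current index $i_k^*$, and the proof there takes $\beta_m$ in place of $\beta_{si}$ in (\ref{trigger2}). That variant follows in the same way. Keep $\xi_i$ as in (\ref{received}) and treat each $\delta_{si}(t-T_s)$ like $\delta_m(t-T_m)$. This uses the two added diagonal terms not needed above, $\beta_m/2$ in the first block and $c_{si}$ in the second.
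\end{remark}

\section{Discussion}\label{s:disc}

Up to weights, $\mathcal V_z$ and $E$ are the constituents of the first part $V_1$ of the functional in~\cite{Li25}. Here they are used one after the other. The other six groups of terms in that functional, including all the discontinuous ones, are replaced by Cauchy-Schwarz estimates and Lemma~\ref{l:pigeon}. There is no jump condition to check. Free and forced motion are covered by the single estimate (\ref{main}), and averaging over a unit interval avoids differentiating the discontinuous accelerations. The Zeno argument is essentially that of~\cite{Li25}. Step~5 has no counterpart there; it is included so that asymptotic stability holds in Lyapunov's sense for fixed trigger offsets.

The meaning given to boundedness and stability in Theorem~\ref{t:control} is dictated by the system. Take $n=1$, $M_z=1$, $C_z=G_z=0$, $Y_z=\lambda_z\dot e_z$, zero delays and $s_k=kh$. At rest in formation every value of $\hat\theta$ is stationary, so $\tilde\theta$ need not tend to zero.

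In the same example, absolute positions can be unbounded in Claim~(2). On each sampling interval, $(x_z,v_z,e_z,r_z)$ obeys a controllable linear system with input $\dot r_z$ and constant forcing. Steer it so that at $s_k$ we have $v=e=r=0$ and $x_m=x_{si}-o_i=\log(1+k)$. The required displacement is $O(1/k)$. By Lemma~\ref{l:pigeon}, so is the forcing when positions are measured from their values at $s_k$. Hence this can be done with $v,e,r,\dot r=O(1/k)$. Then $\dot{\hat\theta}=O(1/k^2)$, and the force defined by (\ref{local}) is $O(1/k)$. Thus $f\in\mathcal L_2\cap\mathcal L_\infty$, while the whole formation drifts to infinity.

\section{Conclusion}

The stability criterion of~\cite{Li25} for event-triggered control under TOD scheduling has been proved from a local adaptive estimate, a pigeonhole bound and an energy balance. The LMIs and the assumptions on sampling, delays and forces are unchanged, and the lower bound on the feedback gain is halved. With bounded transmission intervals, the same argument applies to event-triggered communication. As in~\cite{Li25}, no uniform positive lower bound on the inter-event times is obtained.

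\end{document}
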